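\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Encoder Blind Compressed Sensing with Adversarial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder that knows a suitable encoder $A\in\R^{m\times n}$ can recover a $k$-sparse vector $x$ from $Ax$ whatever its nonzero values are. When $A$ is unknown, dense and overcomplete, efficient recovery beyond $k\approx\sqrt m$ has relied on these values being random. We prove that randomness in their positions is enough. We observe $Y=AX+E$, where the support of $X\in[-1,1]^{n\times N}$ lies in a random mask with about $k$ positions per column. An adversary who knows $A$ and the whole mask chooses the entries of $X$, and noise with $\|E\|_F^2\le\nu kN$. We give a polynomial time algorithm that, from polynomially many columns of $Y$, recovers $X$ and the columns of $A$ that it uses with mean squared error $O((k/n+\nu)^c)$, for a constant $c>0$. The only conditions on $A$ are bounds on its norm and coherence. For random encoders they allow $k=\Theta(m)$ when $n=O(m)$, and $k=m^{1-\alpha}$, for any fixed $\alpha>0$, when $n$ is polynomial in $m$. For restricted isometries, any balanced mask of nearly maximal entropy suffices. We also show that an error polynomial in $k/n$ is unavoidable, even without noise. The main step is a proof that every bounded matrix on a random mask is close to one whose moments satisfy a sharp Rosenthal inequality with a sum-of-squares certificate.
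\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Donoho} recovers a $k$-sparse vector $x\in\R^n$ from $m\ll n$ measurements $y=Ax$, and its guarantees do not depend on the nonzero values of $x$. Murray and Tanner \cite{MT} asked whether the decoder can do without $A$ if it is given many measurement vectors $Y=AX$. They showed that it can when $A$ is a sparse binary expander, the supports of the columns of $X$ are uniformly random, and the values in each column are dissociated, meaning that their subset sums are distinct. Their decoder looks for exactly repeated entries in a measurement vector. They left open whether dissociation can be relaxed and whether noise can be tolerated.

For a general encoder this factorisation task is known as dictionary learning. Here the efficient algorithms that work beyond $k\approx\sqrt m$ ask much more of the values: they are taken to be independent, or to have vanishing mixed odd moments. To see why, let the columns $a_i$ of $A$ be random unit vectors, fix a unit vector $v$, and give each nonzero $x_i$ the value $\sign\ip{a_i,v}$. Then $\ip{v,Ax}$ is of order $k/\sqrt m$, while a column of $A$ that is really present contributes only $1$ in its own direction. Once $k\gg\sqrt m$, the signs alone can therefore plant, in any direction, a feature much stronger than the true ones. The direction may change from sample to sample, and the moments of the data are then dominated by what was planted.

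In this paper we show that the factorisation can nevertheless be computed, for every choice of bounded values. The planted features can be strong, but they carry only a small part of the energy of the data, and a convex program can remove them without identifying them. Sections \ref{sec:enc} and \ref{sec:model} describe the encoders and codes that we allow, Section \ref{sec:summary} states the results, and Section \ref{sec:related} compares them with earlier work. The algorithm is given in Section \ref{sec:alg} and the main theorems are proved in Section \ref{sec:theory}, with proofs of the lemmas in the appendices. Section \ref{sec:limit} shows that exact recovery is impossible.

\subsection{Compressed sensing and incoherent encoders}\label{sec:enc}

Throughout, $m\le n$, $1\le k<n$ and $p:=k/n$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

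\begin{definition}[\textbf{$\gamma$-encoder}]
Let $\gamma\in(0,1)$. A matrix $A\in\R^{m\times n}$ with unit columns $a_1,\dots,a_n$ is a $\gamma$-encoder if
\[
\|A\|^2\le p^{\gamma-1}\qquad\text{and}\qquad |\ip{a_i,a_j}|\le p^{\gamma}\quad\text{for all }i\ne j.
\]
\end{definition}

We regard $\gamma$ as an arbitrarily small constant. The definition covers the usual families of encoders.
\begin{itemize}
\item \textbf{Random dense matrices:} independent uniform unit vectors have $\|A\|^2=O(n/m)$ and inner products $O(\sqrt{\log(n)/m})$ with high probability. For $k\ge\log n$, a large constant times $k(n/k)^{2\gamma}$ rows therefore suffice.
\item \textbf{Restricted isometries:} say that $A$ is a $(2k,\delta)$-restricted isometry if $\|A_S^TA_S-I\|\le\delta$ whenever $|S|\le2k$. Its inner products are at most $\delta$, and splitting the columns into blocks of size $k$ gives $\|A\|^2\le1+\delta\lceil n/k\rceil$. With unit columns, it is a $\gamma$-encoder if $\delta\le p^{2\gamma}$ and $p$ is small.
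\item \textbf{Sparse binary matrices:} suppose there are $d$ ones per column and at most $p^{\gamma-1}$ per row, and that two columns share at most $p^\gamma d$ ones. Dividing by $\sqrt d$ gives a $\gamma$-encoder.
\end{itemize}

\subsection{The masked adversary model}\label{sec:model}

A \emph{mask} is a set of cells $\Omega\subseteq[n]\times[N]$. We write $S_t:=\{i:(i,t)\in\Omega\}$, and $\cX(\Omega)$ for the set of all matrices in $[-1,1]^{n\times N}$ that vanish outside $\Omega$. A \emph{Bernoulli mask} contains each cell independently with probability $p$. The columns of $X$ are denoted $x_t$ and its rows $\tilde x_i$.

\begin{definition}[\textbf{Masked adversary model}]
An encoder $A$ is fixed and a random mask $\Omega$ is drawn. Knowing both, an adversary chooses any $X\in\cX(\Omega)$ and any $E\in\R^{m\times N}$ with $\|E\|_F^2\le\nu kN$. The decoder receives $Y=AX+E$ and the scalar parameters of the model.
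\end{definition}

The adversary may put zeros inside the mask. In particular, for $k\ge8\log N$, independent uniform supports of size exactly $k$, as in \cite{MT}, can be placed inside a Bernoulli mask of density $2p$ with probability at least $1-1/N$.

The factors are determined at best up to order and signs, and a column of $A$ that is never used cannot be found. We measure success accordingly. Note that $kN$ is the order of $\|X\|_F^2$ when the values have constant magnitude.

\begin{definition}[\textbf{Accurate factorisation}]
A pair $\hat A\in\R^{m\times n}$, $\hat X\in\R^{n\times N}$ is $\eta$-accurate if, after one signed permutation is applied to the columns of $\hat A$ and the rows of $\hat X$,
\[
\|\hat X-X\|_F^2\le\eta kN\qquad\text{and}\qquad\sum_{i=1}^n\|\tilde x_i\|^2\,\|\hat a_i-a_i\|^2\le\eta kN .
\]
\end{definition}

We also treat dependent masks. Call a mask \emph{balanced} if each row contains at most $2pN$ cells. A random mask has \emph{entropy deficit} at most $\kappa$ if the Kullback--Leibler divergence of its law from that of the Bernoulli mask is at most $\kappa\,kN\log(1/p)$. The Bernoulli mask has entropy about $kN\log(1/p)$, so $\kappa$ measures the fraction of the entropy that is missing.

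\subsection{Summary of contributions}\label{sec:summary}

Our decoder, Moment Regularised Factorisation (MRF), is Algorithm \ref{alg:mrf}. It is randomised and runs in time polynomial in $N$ and $n^{1/\gamma}$.

\begin{theorem}[\textbf{Recovery for all values}]\label{thm:main}
For every $\gamma\in(0,1)$ there are $C,c>0$ such that the following holds. Let $A$ be a $\gamma$-encoder, let $N\ge n^{34/\gamma}$, and put
\[
\eta:=C\,(k/n+\nu)^c.
\]
With probability at least $1-1/n$, a Bernoulli mask $\Omega$ has the following property. For every $X\in\cX(\Omega)$ and every $E$ with $\|E\|_F^2\le\nu kN$, MRF applied to $AX+E$ returns an $\eta$-accurate factorisation with probability at least $1-1/n$.
\end{theorem}

For restricted isometries, independence of the positions can be dropped as well.

\begin{theorem}[\textbf{Entropy of the mask suffices}]\label{thm:entropy}
Let $A$ be a $\gamma$-encoder and a $(2k,\delta)$-restricted isometry, and let $N\ge n^{34/\gamma}$. Let $\Omega$ be any random balanced mask with entropy deficit at most $\kappa$ and with $|S_t|\le2k$ for all $t$. Put $\eta:=C(k/n+\kappa+\delta+\nu)^c$, where $C,c>0$ depend only on $\gamma$. Then $\Omega$ has the property in Theorem \ref{thm:main} with probability at least $1-\eta$.
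\end{theorem}

We comment on the scope of these results.
\begin{itemize}
\item \textbf{Sparsity:} take a random dense encoder. If $n=O(m)$, any fixed accuracy is reached with $k=\Theta(m)$ and a constant noise level. If $n\le m^{O(1)}$ and $k\le m^{1-\alpha}$, the noiseless error is inverse polynomial in $m$. The exponent of the running time does not depend on the accuracy.
\item \textbf{Recovery of the encoder:} if the values on a Bernoulli mask are bounded away from zero, the second condition of accuracy says that $\|\hat A-A\|_F^2=O(\eta n)$.
\item \textbf{The error cannot be removed:} Proposition \ref{prop:limit} shows that for $k\ge\sqrt{17n}$ no decoder, efficient or not, can guarantee $\eta=o((k/n)^2)$ in Theorem \ref{thm:main}, even when $\nu=0$. In that range the dependence on $k/n$ is right up to the exponent.
\item \textbf{Comparison with the combinatorial decoder:} Theorem \ref{thm:main} needs no dissociation, no binary or sparse structure in $A$, and no exact measurements. In its own setting, the decoder of \cite{MT} is exact, works at the rate $m=O(k\log(n/k))$ and uses far fewer samples. Our exponents are large, and MRF is not proposed as a practical method.
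\end{itemize}

\subsection{Related work}\label{sec:related}

Square dictionaries with independent random coefficients were recovered by Spielman, Wang and Wright \cite{SWW}, and at linear sparsity by Sun, Qu and Wright \cite{SQW}. For overcomplete incoherent dictionaries, the clustering algorithms of \cite{AAN,AGM} reach at most $k\approx\sqrt m$. The recent analysis of a correlation method in \cite{IAR} concerns orthogonal dictionaries and binary codes.

The closest results are those of Barak, Kelner and Steurer \cite{BKS} and Ma, Shi and Steurer \cite{MSS}. The latter obtain constant accuracy in polynomial time at linear sparsity when $\|A\|=O(1)$. Both allow dependent coefficients, but they assume independent samples in which every non-square monomial of a given degree has mean zero. Novikov and White \cite{NW} reach $k=m/\mathrm{polylog}(m)$ for random-like dictionaries with independent symmetric values. Awasthi and Vijayaraghavan \cite{AV} study a model complementary to ours, with largely adversarial supports and independent symmetric values, and give a polynomial time algorithm for it up to $k\approx\sqrt m$. Bhaskara and Tai \cite{BT} make no distributional assumption, but they return a larger and less sparse factorisation, which need not resemble the original one. To our knowledge, no polynomial time algorithm was known to recover a dense overcomplete encoder from codes with arbitrary bounded values for $k\gg\sqrt m$.

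Several of our tools come from other work. Searching for a nearby data set with certifiably bounded moments is the method of \cite{HL,KSS} in robust statistics. There a small fraction of the samples is changed, whereas we move every sample. Duality with pseudo-expectations is used to prove that moment certificates exist in \cite{DHPT}. Our entropy estimate is a relative of the pinning lemma \cite{Montanari,RT}, and our moment bound refines the martingale Rosenthal inequality \cite{Burkholder}. The rounding step follows \cite{MSS,SS} in bounding a flattening of a tensor and then contracting it at random. What is new is Lemma \ref{lem:regular}, which produces a certificate from the entropy of the mask alone, and the use of its sharp leading constant to identify the encoder by minimising a norm.

\section{Moment Regularised Factorisation (MRF)}\label{sec:alg}

From now on $r$ is the smallest power of two with $r\ge8/\gamma$, so that $2r+2\le34/\gamma$. Constants hidden in $\lesssim$ and $O(\cdot)$, and the meaning of `sufficiently small', depend only on $\gamma$. For a symmetric tensor $T$ of order $l$ we write $T(u):=\ip{T,u^{\otimes l}}$.

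\subsection{Overview of the MRF algorithm}

The object we aim to estimate is the tensor
\[
T_X:=\sum_{i=1}^n\lambda_i\,a_i^{\otimes2r},\qquad\lambda_i:=\frac1{pN}\sum_{t=1}^Nx_{it}^{2r}.
\]
On a balanced mask $0\le\lambda_i\le2$. High tensor powers of the columns are almost orthonormal: for $l\ge r/2$, their Gram matrix satisfies
\begin{equation}\label{eq:gram}
\big\|(\ip{a_i,a_j}^l)_{i,j}-I\big\|\le\max_i\sum_{j\ne i}|\ip{a_i,a_j}|^l\le p^{\gamma(l-2)}\|A\|^2\le p .
\end{equation}
With random signs and no noise, $T_X$ would be close on the unit sphere to the normalised moment tensor of the data. With adversarial values it need not be. MRF therefore looks for data $Z$ near $Y$ whose moments are dominated by a tensor $T$ of least norm. Every $Z$ near $Y$ still shows most of the true columns, so $T$ must correlate with $T_X$. If $T_X$ is itself feasible, minimality leaves no room in $T$ for anything else. MRF then decomposes $T$ and reads the codes from $Z$ by thresholding.

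\subsection{Regularising the moments}

Given $\varepsilon>0$, consider the following semidefinite program. Its variables are a symmetric tensor $T$ of order $2r$ over $\R^m$ and, for each $t\in[N]$, a linear functional $\Lambda_t$ on the polynomials of degree at most $2r$ in $z\in\R^m$. We require $\Lambda_t(1)=1$ and that $\Lambda_t$ be nonnegative on squares.
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimise }\ &\|T\|_F\\
\text{subject to }\ &\textstyle\sum_t\Lambda_t(\|z-y_t\|^2)\le4\varepsilon kN,\\
&\textstyle\varepsilon\|u\|^{2r}+T(u)-\frac1{pN}\sum_t\Lambda_t(\ip{z,u}^{2r})\ \text{ is a sum of squares in }u,\\
&\text{the }m^r\times m^r\text{ flattening of }T\text{ has operator norm at most }3.
\end{aligned}
\end{equation}
The regularised data are $z_t:=\Lambda_t(z)$. As is customary, we treat semidefinite programs and eigenvalue problems as solved exactly. The feasible sets are bounded, and our estimates absorb inverse polynomial errors.

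We use two standard facts. A nonnegative univariate polynomial, or a nonnegative form in two variables, is a sum of squares. Also, the cone of sums of squares is closed, so a form belongs to it if and only if it is nonnegative under every linear functional that is nonnegative on squares. Let $\cP$ be the set of linear functionals $\cL$ on forms of degree $2r$ in $u\in\R^m$ that are nonnegative on squares and have $\cL(\|u\|^{2r})\le1$. The moment matrix $\cL(u^{\otimes r}(u^{\otimes r})^T)$ is positive semidefinite with trace at most one, so $\cP$ is compact and convex. It contains $0$.

\begin{definition}[\textbf{Defect and distortion}]
For $D\in\R^{n\times N}$ with columns $d_t$, and $\cL\in\cP$, let
\[
\Phi_X(D,\cL):=\frac{\|A(X-D)\|_F^2}{kN}+\cL\Big(\frac1{pN}\sum_t\ip{Ad_t,u}^{2r}-T_X(u)\Big).
\]
The defect of $X$ and the distortion of $\Omega$ are the nonnegative numbers
\[
\defect(X):=\min_{D\in[-2,2]^{n\times N}}\max_{\cL\in\cP}\Phi_X(D,\cL),\qquad
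\dist(\Omega):=\max_{V,W\in\cX(\Omega)}\frac{\ip{V,(A^TA-I)W}}{kN}.
\]
An instance is $\varepsilon$-regular if $A$ is a $\gamma$-encoder, $\Omega$ is balanced, $X\in\cX(\Omega)$, and each of $p$, $\defect(X)$, $\dist(\Omega)$ and $\|E\|_F^2/(kN)$ is at most $\varepsilon$.
\end{definition}

\begin{lemma}[\textbf{Accuracy of the regularised moments}]\label{lem:sdp}
For an $\varepsilon$-regular instance with $\varepsilon\le1/2$, the program \eqref{eq:sdp} is feasible, and every optimal solution satisfies the following.
\begin{enumerate}
\item $\sum_t\ip{u,z_t}^{2r}\le4pN\|u\|^{2r}$ for all $u\in\R^m$.
\item $\sum_{(i,t)\in\Omega}|\ip{a_i,z_t}-x_{it}|\lesssim\varepsilon^{1/2}kN$.
\item $\|T-T_X\|_F^2\lesssim\varepsilon^{1/2}n$.
\item $\sum_{(i,t)\notin\Omega}\ip{a_i,z_t}^{2r}\lesssim\varepsilon^{1/4}kN$.
\end{enumerate}
\end{lemma}

This lemma and the next two are proved in Appendix \ref{app:alg}.

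\subsection{Extracting the columns of the encoder}

Put $\omega:=\varepsilon^{1/32}$ and $q:=m^{r/2}$. We view $T$ as a tensor of order four over $\R^q$, or as a symmetric $q^2\times q^2$ matrix. Let $f(\lambda):=\min\{\max\{\lambda/\omega^4,0\},1\}$. Let $\cK$ be the convex set of symmetric tensors of order four over $\R^q$ whose $q\times q^3$ flattening has operator norm at most one. In Algorithm \ref{alg:extract}, applying $f$ equalises the weights of the significant columns. The test on line 5 removes false and repeated candidates; $\Pi_V$ denotes orthogonal projection onto $V$.

\begin{algorithm}[ht]
\caption{EXTRACT$(T,\omega)$}\label{alg:extract}
\begin{algorithmic}[1]
\STATE Apply $f$ to the eigenvalues of the matrix $T$; let $F$ be the nearest point of $\cK$ in Frobenius norm
\STATE $V\leftarrow\{0\}\subseteq\R^q$
\FOR{$(2q)^{260}$ rounds, stopping early once $n$ vectors are accepted}
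\STATE Draw a $q\times q$ standard Gaussian matrix $\Gamma$; let $u$ be a top unit eigenvector of $F[\Gamma]:=\sum_{a,b}\Gamma_{ab}F(e_a,e_b,\cdot,\cdot)$
\IF{$\|F(u,\cdot,\cdot,\cdot)-u^{\otimes3}\|_F\le\omega$ \textbf{and} $\|\Pi_Vu\|\le0.01$}
\STATE Accept $u$ and set $V\leftarrow V+\R u$
\ENDIF
\ENDFOR
\STATE For each accepted $u$, return a top left singular vector of its $m\times m^{r/2-1}$ flattening
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Accuracy of Algorithm \ref{alg:extract}}]\label{lem:extract}
Let $T$ be as in Lemma \ref{lem:sdp}, with $\varepsilon$ sufficiently small. With probability at least $1-1/n$ there is a partial matching between the outputs of Algorithm \ref{alg:extract} and the columns of $A$ with the following properties.
\begin{enumerate}
\item Matched vectors are within $O(\omega)$ of each other, up to sign.
\item At most $O(\omega^4n)$ outputs are unmatched.
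\item At most $O(\omega^2n)$ columns with $\lambda_i\ge\omega^4$ are unmatched.
\end{enumerate}
\end{lemma}

\subsection{Detailed summary of the MRF algorithm}

The codes are read from $Z$ rather than $Y$. The errors in the estimated columns could all point towards a planted feature of $Y$, and Statement 1 of Lemma \ref{lem:sdp} says that $Z$ has no direction strong enough for this to matter.

\begin{algorithm}[ht]
\caption{MRF$(Y,n,k,\gamma,\varepsilon)$}\label{alg:mrf}
\begin{algorithmic}[1]
\STATE $\omega\leftarrow\varepsilon^{1/32}$, $\tau\leftarrow\omega^{1/r}$
\STATE Solve \eqref{eq:sdp} to obtain $T$ and $z_1,\dots,z_N$
\STATE Let the columns of $\hat A$ be the outputs of EXTRACT$(T,\omega)$, padded with zero columns to width $n$
\STATE $\hat x_{it}\leftarrow\varphi(\ip{\hat a_i,z_t})$, where $\varphi(s):=\sign(s)\min\{\max\{|s|-\tau,0\},1\}$
\STATE Return $\hat A,\hat X$
\end{algorithmic}
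\end{algorithm}

\begin{lemma}[\textbf{Accuracy of MRF}]\label{lem:mrf}
On an $\varepsilon$-regular instance with $\varepsilon$ sufficiently small, MRF returns an $O(\varepsilon^{1/(32r)})$-accurate factorisation with probability at least $1-1/n$.
\end{lemma}

When $\varepsilon$ is not sufficiently small we let MRF return zero matrices, which are $2$-accurate on a balanced mask.

\section{Theoretical guarantees for MRF under the masked adversary model}\label{sec:theory}

\subsection{Every code on a random mask has small defect}

It remains to show that the adversary cannot avoid regularity. The following lemma is the heart of the paper.

\begin{lemma}[\textbf{Uniform bound on the defect}]\label{lem:regular}
Let $A$ be a $\gamma$-encoder, let $p$ be sufficiently small and let $N\ge n^{2r+2}$. Let $\Omega$ be a random balanced mask with entropy deficit at most $\kappa$. Then, with $c_0:=\gamma/(96r^3)$,
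\[
\E\max_{X\in\cX(\Omega)}\defect(X)\lesssim p^{c_0}+\sqrt\kappa+\E\dist(\Omega).
\]
\end{lemma}

The proof is in Appendix \ref{app:regular}; we outline it here. Fix a strategy for the adversary, reveal the entries of $X$ in a random order, and subtract from each its conditional mean. What remains is a martingale difference sequence. The conditional mean of an entry is at most the conditional probability that its cell is in the mask, and this stays small unless the values already seen carry much information about the mask. We limit that information by rounding the values and by forgetting them at regular intervals. The result is a sum of several martingales. We show that a high power of each is governed by a single large increment, and that two large increments rarely occur together. This gives a moment bound with leading constant one.

The distortion is controlled by a form of the cut norm estimate of Rudelson and Vershynin \cite{RV}, whose short proof we include in Appendix \ref{app:regular}.

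\begin{lemma}[\textbf{Distortion of a Bernoulli mask}]\label{lem:dist}
If $A$ is a $\gamma$-encoder and $\Omega$ is a Bernoulli mask, then $\E\dist(\Omega)\le20p^{\gamma/2}$.
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:entropy}}

In both proofs we may assume that the parameter $\varepsilon$ chosen below is sufficiently small, since otherwise the zero output suffices for a large enough $C$. Then $p\le\varepsilon$ is small and $n\ge1/p$ is large.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run MRF with $\varepsilon:=p^{c_0/2}+\nu$, and let
\[
\psi(\Omega):=\max_{X\in\cX(\Omega)}\defect(X)+\dist(\Omega).
\]
Taking $D=0$ shows that $\psi\le2n^2$ always. By the Chernoff bound, $\Omega$ is unbalanced with probability at most $ne^{-pN/3}$. Conditioned on being balanced, its divergence from the Bernoulli law is at most $\log2$, so its entropy deficit is at most $p$. Lemmas \ref{lem:regular} and \ref{lem:dist} therefore give $\E\psi\lesssim p^{c_0}$.

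Next we show that $\psi$ is concentrated. Let $X^\circ$ be $X$ with column $t$ set to zero. Take an optimal $D$ for $X^\circ$ and set its column $t$ to zero. Each $\cL\in\cP$ is nonnegative on even powers of linear forms, so this choice shows that
\[
\defect(X)\le\defect(X^\circ)+\|Ax_t\|^2/(kN)\le\defect(X^\circ)+n^2/N.
\]
Hence changing one column of the mask changes the maximal defect by at most $n^2/N$. The same holds for the distortion, which is a sum over columns. By McDiarmid's inequality,
\[
\prob(\psi>\E\psi+p)\le\exp(-N/(2n^6)).
\]
So with probability at least $1-1/n$ the mask is balanced and $\psi(\Omega)\le\varepsilon$. Every choice of the adversary is then $\varepsilon$-regular, and Lemma \ref{lem:mrf} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The restricted isometry property gives $\dist(\Omega)\le\delta\sum_t|S_t|/(kN)\le2\delta$. Run MRF with $\varepsilon:=(p^{c_0}+\sqrt\kappa+\delta)^{1/2}+\nu$. Lemma \ref{lem:regular} gives $\E\psi\lesssim\varepsilon^2$, so $\psi(\Omega)\le\varepsilon$ with probability $1-O(\varepsilon)$ by Markov's inequality. Now apply Lemma \ref{lem:mrf}.
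\end{proof}

\section{Limits of recovery}\label{sec:limit}

An adversary can store a copy of one row of $X$ in the values of other rows. A small change to the encoder then exchanges that row for an unrelated one.

\begin{proposition}[\textbf{Exact recovery is impossible}]\label{prop:limit}
Let $m=n$, $p\le1/8$, $p^{\gamma-1}\ge5$, $k^2\ge17n$ and $N\ge n^4$. There are $\gamma$-encoders $A,A'$, a coupling of Bernoulli masks $\Omega,\Omega'$, and matrices $X\in\cX(\Omega)$, $X'\in\cX(\Omega')$ such that $AX=A'X'$ and, with probability tending to one as $n\to\infty$,
\[
\|X-PX'\|_F^2\ge p^2kN/136\qquad\text{for every signed permutation matrix }P.
\]
On this event no output is $\eta$-accurate for both instances if $\eta<p^2/544$.
\end{proposition}

\begin{proof}
Let $L:=\lceil16/p^2\rceil$, $\alpha:=p/4$ and $g:=\lfloor n/(L+1)\rfloor$. Since $L+1\le17/p^2\le n$, we have $g\ge np^2/34$. Choose disjoint sets $B_1,\dots,B_g\subseteq[n]\setminus[g]$ of size $L$. Let $A=I$. Let $a_j':=(e_j+\alpha e_i)/\sqrt{1+\alpha^2}$ for $j\in B_i$, and $a_j':=e_j$ for all other $j$. Inner products between distinct columns of $A'$ are at most $\alpha$, and $\|A'\|^2\le(1+\alpha\sqrt L)^2\le5$. So both matrices are $\gamma$-encoders.

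Let the masks be independent on the rows in $[g]$ and equal on the others, with indicators $s_{it}$ and $s_{it}'$. Fix $i\in[g]$ and $t\in[N]$. If $l:=|S_t\cap B_i|\ge8/p$, set $x_{it}=s_{it}$ and $x_{it}'=s_{it}'$, and choose values $x_{jt}$, $j\in S_t\cap B_i$, with magnitudes in $[1/4,1/2]$ and
\[
\alpha\sum_{j\in S_t\cap B_i}x_{jt}=s_{it}-s_{it}'.
\]
This is possible because the sums of $l\ge3$ such numbers fill the interval $[-l/2,l/2]$. Put $x_{jt}':=\sqrt{1+\alpha^2}\,x_{jt}$ for these $j$, and set all remaining entries to zero. Then $AX=A'X'$.

The event $l\ge8/p$ has probability at least $1-e^{-16}$. By the Chernoff bound, with probability tending to one, each row $i\in[g]$ of $X$ has at least $pN/2$ ones, of which at most $2p^2N$ lie in any given row of $\Omega'$. Each of these $g$ rows is then at squared distance at least $pN/4$ from every row of $\pm X'$. This proves the displayed bound, and the last claim follows from the triangle inequality.
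\end{proof}

\section{Concluding remarks and potential extensions}

We have shown that an overcomplete encoder and its sparse codes can be learned in polynomial time, up to linear sparsity, using only the randomness of the positions of the nonzeros. Three questions remain open.
\begin{itemize}
\item \textbf{The optimal measurement rate:} we need $m\ge k(n/k)^{\Omega(1)}$. Is there an efficient decoder for adversarial values at $m=O(k\log(n/k))$, uniformly in $k$?
\item \textbf{Sample complexity:} our bound on $N$ comes from describing a whole pseudo-expectation in Lemma \ref{lem:regular}. A shorter description would reduce it directly.
\item \textbf{The exponent in the error:} there is a wide gap between the exponent $c$ of Theorem \ref{thm:main} and the exponent $2$ of Proposition \ref{prop:limit}. We do not know the correct value, even for inefficient decoders.
\end{itemize}

\begin{thebibliography}{99}
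\bibitem{CT} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{Donoho} D. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{MT} M. Murray and J. Tanner. Encoder blind combinatorial compressed sensing. arXiv:2004.05094.
\bibitem{SWW} D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem{SQW} J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I, II. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{AAN} A. Agarwal, A. Anandkumar and P. Netrapalli. Exact recovery of sparsely used overcomplete dictionaries. arXiv:1309.1952.
\bibitem{AGM} S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. \emph{COLT}, 2014.
\bibitem{IAR} A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.
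\bibitem{BKS} B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
\bibitem{MSS} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{NW} A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
\bibitem{AV} P. Awasthi and A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. \emph{FOCS}, 2018.
\bibitem{BT} A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. \emph{COLT}, 2019.
\bibitem{HL} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem{KSS} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem{DHPT} I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC}, 2025.
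\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Burkholder} D. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1, 1973.
\bibitem{SS} T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.
\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54, 2007.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\end{thebibliography}

\appendix

\section{Accuracy of MRF}\label{app:alg}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sdp}}]
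Let $D$ attain $\defect(X)$. Taking $\cL=0$ gives $\|A(X-D)\|_F^2\le\varepsilon kN$, and hence $\|AD-Y\|_F^2\le4\varepsilon kN$. Letting $\cL$ range over $\cP$ shows, by duality, that
\[
\varepsilon\|u\|^{2r}+T_X(u)-\frac1{pN}\sum_t\ip{Ad_t,u}^{2r}
\]
is a sum of squares. By \eqref{eq:gram} the square flattening of $T_X$ has norm at most $2(1+p)\le3$. Thus $T_X$ is feasible, with $\Lambda_t$ the evaluation at $Ad_t$. An optimal $T$ therefore has $\|T\|_F\le\|T_X\|_F$.

An even power minus any of its tangent lines is a sum of squares. This gives Jensen's inequalities $\|z_t-y_t\|^2\le\Lambda_t(\|z-y_t\|^2)$ and $\ip{z_t,u}^{2r}\le\Lambda_t(\ip{z,u}^{2r})$. Consequently, with $Z$ the matrix of the $z_t$,
\begin{equation}\label{eq:Z}
\|Z-AX\|_F\le3\sqrt{\varepsilon kN},\qquad\frac1{pN}\sum_t\ip{u,z_t}^{2r}\le\varepsilon\|u\|^{2r}+T(u).
\end{equation}
Since $T(u)\le3\|u\|^{2r}$, Statement 1 follows.

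For $V\in\cX(\Omega)$ we have $\|AV\|_F^2\le|\Omega|+\varepsilon kN\le3kN$. Hence
\[
\ip{V,A^TZ-X}=\ip{AV,Z-AX}+\ip{V,(A^TA-I)X}\lesssim\varepsilon^{1/2}kN.
\]
Maximising over $V$ gives Statement 2.

Define the errors of row $i$ on and off the mask by
\[
\sigma_i:=\frac1{pN}\sum_{t:(i,t)\in\Omega}|\ip{a_i,z_t}-x_{it}|,\qquad
\sigma_i':=\frac1{pN}\sum_{t:(i,t)\notin\Omega}\ip{a_i,z_t}^{2r},
\]
so that $\sum_i\sigma_i\lesssim\varepsilon^{1/2}n$. For $|x|\le1$ and all real $\zeta$, convexity gives $\zeta^{2r}\ge x^{2r}-2r|\zeta-x|$. Taking $u=a_i$ in \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:Tai}
T(a_i)\ge\lambda_i+\sigma_i'-2r\sigma_i-\varepsilon.
\end{equation}
Multiplying by $\lambda_i\in[0,2]$ and summing gives $\ip{T,T_X}\ge\sum_i\lambda_i^2-O(\varepsilon^{1/2}n)$. By \eqref{eq:gram}, $\|T_X\|_F^2\le\sum_i\lambda_i^2+4pn$. Therefore
\[
\|T-T_X\|_F^2\le2\|T_X\|_F^2-2\ip{T,T_X}\lesssim\varepsilon^{1/2}n,
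\]
which is Statement 3. Finally, by \eqref{eq:gram} and Cauchy--Schwarz,
\[
\sum_iT(a_i)=\Big\langle T,\sum_ia_i^{\otimes2r}\Big\rangle\le\sum_i\lambda_i+2pn+\sqrt{2n}\,\|T-T_X\|_F .
\]
Comparing with the sum of \eqref{eq:Tai} gives $\sum_i\sigma_i'\lesssim\varepsilon^{1/4}n$, which is Statement 4.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:extract}}]
\emph{Reduction to orthonormal vectors.} Let $U$ have columns $a_i^{\otimes r/2}$, and let $b_1,\dots,b_n\in\R^q$ be the orthonormal columns of $U(U^TU)^{-1/2}$. By \eqref{eq:gram} the two matrices differ by at most $p$ in operator norm. Note that $n\le q$.

Replace the four factors of each term of $T_X$ by $b_i$, one factor at a time. Each of the four differences has the form $\sum_iv_i\otimes w_i$, where the matrix of the $v_i$ has norm at most $2$ and $\|w_i\|\lesssim p$. So each has Frobenius norm $O(p\sqrt n)$, and
\[
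\Big\|T-\sum_i\lambda_ib_i^{\otimes4}\Big\|_F^2\lesssim\omega^{16}n.
\]
For symmetric matrices $B,B'$ with eigenpairs $(\mu_a,v_a)$ and $(\mu_b',v_b')$, we have
\[
\|f(B)-f(B')\|_F^2=\sum_{a,b}(f(\mu_a)-f(\mu_b'))^2\ip{v_a,v_b'}^2\le\omega^{-8}\|B-B'\|_F^2.
\]
The tensor $F^*:=\sum_if(\lambda_i)b_i^{\otimes4}$ lies in $\cK$, and projection onto $\cK$ does not increase distances. Hence $G:=F-F^*$ has $\|G\|_F^2\lesssim\omega^8n$.

Call $i$ \emph{clean} if $\|G(b_i,\cdot,\cdot,\cdot)\|_F\le\omega^2$, that is, if
\begin{equation}\label{eq:clean}
\|F(b_i,\cdot,\cdot,\cdot)-f(\lambda_i)b_i^{\otimes3}\|_F\le\omega^2.
\end{equation}
Since the $b_i$ are orthonormal, all but $O(\omega^4n)$ indices are clean.

\emph{Candidates.} Let $i$ be clean with $\lambda_i\ge\omega^4$, so that $f(\lambda_i)=1$. Write $\Gamma=\zeta b_ib_i^T+\Gamma'$, where $\zeta:=b_i^T\Gamma b_i$ is a standard Gaussian independent of $\Gamma'$. For symmetric $q\times q$ matrices $B_a$ and independent standard Gaussians $g_a$,
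\[
\E\Big\|\sum_ag_aB_a\Big\|\le\Big(2\log(2q)\,\Big\|\sum_aB_a^2\Big\|\Big)^{1/2};
\]
see \cite[Theorem 4.1.1]{Tropp}. For $F[\Gamma]$ the last norm is the squared norm of the $q\times q^3$ flattening of $F$. By Jensen's inequality, $\E\|F[\Gamma']\|\le\E\|F[\Gamma]\|\le\sqrt{2\log(2q)}$. Also $F^*[\Gamma']b_i=0$, so $\E\|F[\Gamma']b_i\|^2\le\omega^4$. With probability at least $1/2$, therefore,
\[
\|F[\Gamma']\|\le4\sqrt{2\log(2q)}\qquad\text{and}\qquad\|F[\Gamma']b_i\|\le2\omega^2.
\]
Independently, $\zeta\ge16\sqrt{2\log(2q)}$ with probability at least $(2q)^{-257}$. When all of this happens,
\[
F[\Gamma]/\zeta=b_ib_i^T+R,\qquad\|R\|\le\tfrac14+\omega^2,\qquad\|Rb_i\|\le3\omega^2.
\]
All eigenvalues but the top one are at most $\|R\|$, so the top eigenvector is within $O(\omega^2)$ of $\pm b_i$. By \eqref{eq:clean} and $F\in\cK$, it passes the first test on line 5. Draw the matrices for all rounds in advance. By a union bound, with probability at least $1-1/n$ every such $i$ has such a candidate in some round. Assume this from now on.

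\emph{The matching.} Let $u_1,u_2,\dots$ be the accepted vectors and $v_1,v_2,\dots$ their Gram--Schmidt orthonormalisation. The two tests give $\|v_j-u_j\|\le0.011$ and $F(u_j)\ge1-\omega$. Hence $F(v_j)\ge F(u_j)-4\|v_j-u_j\|\ge0.9$.

As $\sum_jG(v_j)^2\le\|G\|_F^2$, all but $O(\omega^8n)$ indices $j$ have $F^*(v_j)\ge0.8$. Each of these has an index $i(j)$ with $\ip{v_j,b_{i(j)}}^2\ge0.8$, and the $i(j)$ are distinct because the $v_j$ are orthonormal. Match $j$ with $i(j)$ whenever $i(j)$ is clean. Statement 2 follows.

For a matched pair $(j,i)$, the number $\alpha:=\ip{u_j,b_i}$ has $|\alpha|\ge0.8$. The matrix $F(u_j,b_i,\cdot,\cdot)$ is within $\omega$ of $\alpha u_ju_j^T$ by the first test, and within $\omega^2$ of $\alpha f(\lambda_i)b_ib_i^T$ by \eqref{eq:clean}. So $u_j$ is within $O(\omega)$ of $\pm b_i$, and hence of $\pm a_i^{\otimes r/2}$. The flattening of the latter has rank one, singular value one and left singular vector $a_i$. Statement 1 follows.

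If $n$ vectors were accepted, Statement 3 follows from Statement 2. Otherwise every round was run. Let $V$ be the final subspace. Each matched $i$ has $\|\Pi_Vb_i\|^2\ge1-O(\omega^2)$, so
\[
\sum_{i\text{ unmatched}}\|\Pi_Vb_i\|^2\le\dim V-\sum_{i\text{ matched}}\|\Pi_Vb_i\|^2\lesssim\omega^2n.
\]
If $i$ is clean and $\lambda_i\ge\omega^4$, its candidate $u$ was either accepted or failed the second test. In both cases $\|\Pi_Vu\|>0.01$, so $\|\Pi_Vb_i\|\ge0.005$. At most $O(\omega^2n)$ such indices can therefore be unmatched. Adding those that are not clean proves Statement 3.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mrf}}]
Extend the matching of Lemma \ref{lem:extract} arbitrarily to a permutation. Relabel and choose signs so that $w_i:=\hat a_i-a_i$ has $\|w_i\|\lesssim\omega$ for matched $i$. The function $\varphi$ is $1$-Lipschitz and bounded by one. It satisfies $|\varphi(x)-x|\le\tau$ for $|x|\le1$, and $\varphi(s)^2\le(s/\tau)^{2r}=\omega^{-2}s^{2r}$ for all $s$.

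Let $i$ be matched. On the mask,
\[
(\hat x_{it}-x_{it})^2\le2|\hat x_{it}-x_{it}|\le2\big(\tau+|\ip{a_i,z_t}-x_{it}|+|\ip{w_i,z_t}|\big).
\]
By H\"older's inequality and Statement 1 of Lemma \ref{lem:sdp}, the last term sums to $O(\omega pN)$ over the at most $2pN$ mask cells of the row. Together with Statement 2 of that lemma, the mask cells of all matched rows contribute $O(\tau kN)$. Off the mask,
\[
\hat x_{it}^2\lesssim\omega^{-2}\big(\ip{a_i,z_t}^{2r}+\ip{w_i,z_t}^{2r}\big).
\]
By Statements 1 and 4, these cells contribute $O(\omega^{-2}(\omega^8+\omega^{2r})kN)$.

Each of the $O(\omega^4n)$ unmatched outputs gives a row of $\hat X$ of squared norm at most $4\omega^{-2}pN$, and padded columns give zero rows. An unmatched row of $X$ with $\lambda_i<\omega^4$ has
\[
\|\tilde x_i\|^2\le(2pN)^{1-1/r}(\lambda_ipN)^{1/r}\le2\tau^4pN.
\]
The remaining $O(\omega^2n)$ unmatched rows have $\|\tilde x_i\|^2\le2pN$. Altogether $\|\hat X-X\|_F^2\lesssim\tau kN$.

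We have also shown that the unmatched rows of $X$ have total squared norm $O(\tau kN)$. Since $\|\hat a_i-a_i\|\le2$ for every $i$, the second condition of accuracy follows. Finally, $\tau=\varepsilon^{1/(32r)}$.
\end{proof}

\section{Supporting lemmas for Theorems \ref{thm:main} and \ref{thm:entropy}}\label{app:regular}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:regular}}]
Set
\[
\theta:=p^{1-\gamma/4},\qquad c_1:=\frac{\gamma}{6r},\qquad J:=\big\lceil p^{-c_1/(8r^2)}\big\rceil,\qquad\beta:=(\kappa+1/J)^{1/2}.
\]
Then $\beta\le\sqrt\kappa+p^{c_0}$, $\theta\|A\|^2\le p^{3\gamma/4}$ and $\theta^2\le p^{3/2}$.

\medskip\noindent\emph{Step 1: a witness with a short description.}
For each value of $\Omega$ choose $X\in\cX(\Omega)$ of maximal defect. The function $\Phi_X$ is affine in $\cL$. It is convex in $D$, because the inequality expressing convexity of $x^{2r}$ at two points is a nonnegative form in two variables. By the minimax theorem there is an $\cL\in\cP$ with $\Phi_X(D,\cL)\ge\defect(X)$ for all $D\in[-2,2]^{n\times N}$.

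The moment tensors of elements of $\cP$ lie in the unit ball of $\R^{m^{2r}}$, and $\Phi_X(D,\cdot)$ is $n^{O(1)}$-Lipschitz in them. We may therefore move $\cL$ to a fixed finite net of $\cP$, whose size has logarithm $O(m^{2r}\log n)$, and retain
\begin{equation}\label{eq:witness}
\defect(X)\le\Phi_X(D,\cL)+p\qquad\text{for all }D\in[-2,2]^{n\times N}.
\end{equation}
Both $X$ and $\cL$ are now functions of $\Omega$. Since $N\ge n^{2r+2}$, the entropy of $\cL$ is $O(kN/J)$. It suffices to construct a random $D$ for which $\E\Phi_X(D,\cL)$ is small.

\medskip\noindent\emph{Step 2: construction of $D$.}
Let $\bar X$ be $X$ rounded towards zero to multiples of $1/J$. Order the $nN$ cells uniformly at random, independently of $\Omega$, and index entries by their position $j$ in this order. Let $s_j$ indicate that the $j$th cell is in $\Omega$. Split the positions into $J$ consecutive \emph{groups}, each of size at most $2nN/J$.

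Let $\cF_j$ be generated by the ordering, by $\cL$, by all $s_{j'}$ with $j'<j$, and by those $\bar x_{j'}$ with $j'<j$ that lie in the same group as $j$. Put
\[
p_j:=\prob(s_j=1\mid\cF_j),\qquad\mu_j:=\E(\bar x_j\mid\cF_j),
\]
so that $|\mu_j|\le p_j$. Call $j$ \emph{good} if $j\le(1-\beta)nN$ and $p_j\le\theta$. Define $D_j:=\bar x_j-\mu_j$ for good $j$ and $D_j:=0$ otherwise. Then
\begin{equation}\label{eq:mart}
\E(D_j\mid\cF_j)=0,\qquad\E(D_j^2\mid\cF_j)\le\theta,\qquad|D_j|\le|x_j|+\theta\le s_j+\theta\le2.
\end{equation}
Within a group the $\cF_j$ increase, and the $D_j$ form a martingale difference sequence.

\medskip\noindent\emph{Step 3: $AD$ is close to $AX$.}
Fix $j$, and consider the expected divergence of the conditional law of $(s_{j'})_{j'\ge j}$ from the product Bernoulli law. Given only the ordering and the earlier indicators, it is at most $\kappa kN\log(1/p)$ by the chain rule. Conditioning also on the rest of $\cF_j$ increases it by a conditional mutual information, which is at most the conditional entropy of $\cL$ and the revealed values. A group contains on average at most $4kN/J$ cells of the mask, and each carries one of $2J+1$ values. The expected divergence given $\cF_j$ is therefore $O(\beta^2kN\log(1/p))$.

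Divergence from a product law is at least the sum of the divergences of the marginals. The $nN-j+1$ remaining cells are in uniformly random order, so their marginal divergences all have the same expectation. Writing $\KL(\cdot\|\cdot)$ for the divergence of Bernoulli laws, we get
\[
\E\KL(p_j\|p)\lesssim\beta p\log(1/p)\qquad\text{for }j\le(1-\beta)nN.
\]
If $p_j>\theta$, then $\KL(p_j\|p)\ge p_j\log(p_j/(ep))\ge\frac\gamma8p_j\log(1/p)$. Hence
\[
\prob(s_j=1,\ p_j>\theta)=\E\,p_j\mathbf 1_{p_j>\theta}\lesssim\beta p.
\]
The positions beyond $(1-\beta)nN$ contain on average $O(\beta kN)$ cells of the mask. So the expected number of mask cells that are not good is $O(\beta kN)$.

Write $X-D=R+W$, where $R_j:=x_j-\bar x_j\mathbf 1_{j\text{ good}}$ and $W_j:=\mu_j\mathbf 1_{j\text{ good}}$. Then $R\in\cX(\Omega)$ and $\E\|R\|_F^2\lesssim(J^{-2}+\beta)kN$. Moreover,
\[
\|AR\|_F^2\le\|R\|_F^2+kN\dist(\Omega),\qquad\|AW\|_F^2\le\|A\|^2\theta^2nN\le p^{\gamma/2}kN.
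\]
It follows that
\begin{equation}\label{eq:close}
\frac{\E\|A(X-D)\|_F^2}{kN}\lesssim\beta+p^{\gamma/2}+\E\dist(\Omega).
\end{equation}

\medskip\noindent\emph{Step 4: preliminary moment bounds.}
Let $t\in[N]$ be uniform and independent of everything else, and adjoin it to every $\cF_j$. This does not affect \eqref{eq:mart}. For a random form $Q$ of degree $2r$ in $u$, write $[Q]:=\E\,\cL(Q)$. The bracket is nonnegative on squares, so it satisfies the Cauchy--Schwarz inequality. As $r$ is a power of two, repeating that inequality gives, for random quadratic forms $Q_1,\dots,Q_r$,
\begin{equation}\label{eq:holder}
|[Q_1\cdots Q_r]|\le\prod_{l=1}^r[Q_l^r]^{1/r}.
\end{equation}
Since $\cL$ is measurable with respect to every $\cF_j$, conditional expectations may be taken inside the bracket.

Let $\ell_j:=\ip{a_i,u}$ if the $j$th cell is $(i,t)$ for some $i$, and $\ell_j:=0$ if it lies in another column. Put $\xi_j:=D_j\ell_j$, so that $\ip{Ad_t,u}=\sum_j\xi_j$. By \eqref{eq:gram}, $2\|u\|^r-\sum_i\ip{a_i,u}^r$ is a sum of squares. Multiplying it by $2\|u\|^r+\sum_i\ip{a_i,u}^r$ shows that
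\begin{equation}\label{eq:power}
\sum_i\cL(\ip{a_i,u}^{2r})\le\cL\Big(\Big(\sum_i\ip{a_i,u}^r\Big)^2\Big)\le4.
\end{equation}
Similarly, $\cL(\|A^Tu\|^{2r})\le\|A\|^{2r}$.

By \eqref{eq:mart} and balance, the mean of the $2r$th powers of the entries in row $i$ of $D$ is always at most $p\lambda_i+O(p\theta)$. Thus
\begin{equation}\label{eq:diag}
\sum_j[\xi_j^{2r}]\le p\,[T_X(u)]+O(p\theta)\lesssim p.
\end{equation}
Now let $j<j'$, in the same group or not. We have $D_j^r\le2^r(s_j+\theta)$, and this bound is $\cF_{j'}$-measurable. Also $\E(D_{j'}^r\mid\cF_{j'})\le2^r\theta$ and $\cL(\ell_j^r\ell_{j'}^r)\ge0$. Therefore
\begin{equation}\label{eq:off}
\sum_{j<j'}[\xi_j^r\xi_{j'}^r]\lesssim\theta\Big[\sum_j(s_j+\theta)\ell_j^r\sum_i\ip{a_i,u}^r\Big]\le4\theta(2p+\theta)\lesssim p^{3/2},
\end{equation}
where we averaged over $t$ and used balance and \eqref{eq:power}.

\medskip\noindent\emph{Step 5: one group.}
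In this step all sums run over one fixed group. Define
\[
M:=\sum_j\xi_j,\qquad M_{<j}:=\sum_{j'<j}\xi_{j'},\qquad H:=\sum_j\xi_j^r,\qquad w_l:=\sum_j[M_{<j}^{2r-l}\xi_j^l].
\]
The martingale property gives $w_1=0$. Telescoping then yields
\begin{equation}\label{eq:tele}
[M^{2r}]=w_{2r}+\sum_{l=2}^{2r-1}\binom{2r}lw_l.
\end{equation}
For $0<\rho\le1$, $2\le l\le2r-1$ and real $a,b$, we have
\[
\pm a^{2r-l}b^l\le\rho b^{2r}+\rho^{-2r}a^{2r-2}b^2,
\]
as one sees by separating the cases $|a|\le\rho|b|$ and $|a|>\rho|b|$. The difference of the two sides is a nonnegative form in two variables, and so a sum of squares. Hence
\begin{equation}\label{eq:interp}
|w_l|\le\rho\,w_{2r}+\rho^{-2r}w_2.
\end{equation}

We need a form of Jensen's inequality. Let $M'$ be a partial sum of $M$, let $l\ge2$ be even, and let $Q$ be a square of degree $2r-l$ that is known before the remaining increments are revealed. The form $M^l-M'^l-lM'^{l-1}(M-M')$ is a sum of squares, and $[QM'^{l-1}(M-M')]=0$. Therefore
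\begin{equation}\label{eq:jensen}
[QM'^l]\le[QM^l].
\end{equation}
Using \eqref{eq:mart}, then \eqref{eq:jensen}, and then \eqref{eq:holder}, we find
\[
w_2\le\theta\sum_j[M_{<j}^{2r-2}\ell_j^2]\le\theta\,[M^{2r-2}\|A^Tu\|^2]\le\theta\|A\|^2[M^{2r}]^{1-1/r}.
\]
Combine this with \eqref{eq:diag}, \eqref{eq:tele} and the case $\rho=1$ of \eqref{eq:interp}. We obtain
\[
[M^{2r}]\lesssim p+(\theta\|A\|^2)^r\lesssim p,\qquad\text{and so}\qquad w_2\lesssim p^{1+3\gamma/4-1/r}\le p^{1+\gamma/2}.
\]
Taking $\rho=p^{c_1}$ in \eqref{eq:interp} now gives $|w_l|\lesssim p^{1+c_1}$ for $2\le l\le2r-1$.

Three estimates follow, from \eqref{eq:tele}, \eqref{eq:jensen} and \eqref{eq:off} respectively:
\begin{align}
[M^{2r}]&\le w_{2r}+O(p^{1+c_1}),\label{eq:pure}\\
[M^rH]&\ge\sum_j[(M_{<j}+\xi_j)^r\xi_j^r]\ge w_{2r}-O(p^{1+c_1}),\notag\\
[H^2]&\le w_{2r}+O(p^{3/2}).\notag
\end{align}
Together they imply
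\begin{equation}\label{eq:jump}
[(M^r-H)^2]\lesssim p^{1+c_1}.
\end{equation}

\medskip\noindent\emph{Step 6: adding the groups.}
Write $M_g$ and $H_g$ for the forms belonging to group $g$. For $g\ne g'$,
\[
[M_g^rM_{g'}^r]=[(M_g^r-H_g)M_{g'}^r]+[H_g(M_{g'}^r-H_{g'})]+[H_gH_{g'}]\lesssim p^{1+c_1/2},
\]
by Cauchy--Schwarz, \eqref{eq:jump} and \eqref{eq:off}.

Expand $(\sum_gM_g)^{2r}$ into $J^{2r}$ products. A product involving at least two groups can be written as $Q_1\cdots Q_r$, where $Q_1=M_gM_{g'}$ with $g\ne g'$, and $[Q_l^r]\lesssim p$ for every $l$. By \eqref{eq:holder} its bracket is $O(p^{1+c_1/(2r)})$. The products involving one group are bounded by \eqref{eq:pure}, and their main terms add up to the left side of \eqref{eq:diag}. Therefore
\[
\frac1p[\ip{Ad_t,u}^{2r}]-[T_X(u)]\lesssim\theta+J^{2r}p^{c_1/(2r)}\lesssim p^{c_1/(4r)}\le p^{c_0}.
\]
The left side is the expectation of the second term of $\Phi_X(D,\cL)$, and \eqref{eq:close} bounds the expectation of the first. Substituting both into \eqref{eq:witness} proves the lemma.
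\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dist}}]
For a matrix $K$ with rows $K_i$, let $\|K\|_*:=\max_{\|w\|_\infty\le1}\sum_i|\ip{K_i,w}|$. This norm is unchanged by transposition and does not increase on passing to a submatrix. Put $B:=A^TA-I$, and let $S,S'$ be independent random subsets of $[n]$ containing each index independently with probability $p$. Then $\E\dist(\Omega)=\E\|B_{S\times S}\|_*/k$.

As $B$ has zero diagonal, $B_{S\times S}$ is four times the average of $B_{(S\cap U)\times(S\setminus U)}$ over a uniformly random $U\subseteq[n]$, where submatrices are padded with zeros. Given $U$, the two index sets are independent. Hence $\E\|B_{S\times S}\|_*\le4\,\E\|B_{S\times S'}\|_*$.

For any $K$, symmetrisation and the contraction principle, with independent random signs $\sigma_i$, give
\[
\E\|K_{S\times[n]}\|_*\le p\|K\|_*+2\,\E\Big\|\sum_{i\in S}\sigma_iK_i\Big\|_1\le p\|K\|_*+2\sqrt p\sum_j\|Ke_j\|.
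\]
Apply this to the rows and then to the columns of $B$. Since $\|B\|_*\le n\|A\|^2$ and $\|Be_j\|\le\|A\|$, we obtain
\[
\E\|B_{S\times S'}\|_*\le p^2n\|A\|^2+4p^{3/2}n\|A\|\le5kp^{\gamma/2},
\]
and the lemma follows.
\end{proof}

\end{document}
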